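# Learning from Quantum Examples in the Presence of Malicious Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Li proved that distribution-free learning to accuracy $\epsilon$ is impossible once an adversary controls a fraction $\epsilon/(1+\epsilon)$ of the examples. We show that this theorem is one endpoint of an exact law. For quantum examples of coherence $\kappa\in[0,1]$, the optimal malicious error rate of every nontrivial class is

$$\frac{T}{1+T},\qquad T=\sqrt{\epsilon^2+\kappa^2\epsilon(1-\epsilon)}.$$

Classical examples are the case $\kappa=0$. Standard quantum examples are the case $\kappa=1$, where the rate rises to $\sqrt\epsilon/(1+\sqrt\epsilon)$, and to exactly $\sqrt{2\epsilon}/(1+\sqrt{2\epsilon})$ for randomized hypotheses.

For $\kappa=1$, the rate $\sqrt\epsilon/(1+\sqrt\epsilon)$ can be attained from positive examples alone. It can also be attained in polynomial time, with hypotheses from the target class, for monomials, $k$CNF, $k$DNF, symmetric functions and $k$-decision lists.

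## 1 Introduction

In Valiant's model of malicious errors [21], each example is replaced, with probability $\beta$, by one that an adversary selects. The main theorem of Kearns and Li [13, Theorem 1] says that no algorithm can then guarantee error below $\epsilon$ unless $\beta<\epsilon/(1+\epsilon)$. For classical examples this bound is tight, and randomized hypotheses gain at most a factor of two [5, 9]. A rate of larger order is therefore possible only if the examples themselves are richer.

We determine the optimal rate for the quantum examples of Bshouty and Jackson [7], and for every mixture of these with classical examples. The weight $\kappa$ of the quantum part is called the coherence. Measuring a correct example yields an ordinary random example, whatever $\kappa$ is. The target distributions remain arbitrary, no example is trusted, and the adversary may now substitute arbitrary quantum states. Our main result, Theorem 3, is that for every nontrivial class $C$,

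$$E^{\kappa}_{MAL}(C)=\frac{T_\kappa(\epsilon)}{1+T_\kappa(\epsilon)},\qquad T_\kappa(\epsilon)=\sqrt{\epsilon^2+\kappa^2\epsilon(1-\epsilon)}.$$

At $\kappa=0$ this is the bound of Kearns and Li. For any fixed $\kappa>0$ the rate is of order $\sqrt\epsilon$. For instance, 99 percent accuracy requires an error rate below 1 percent when $\kappa=0$, but is possible at an error rate of 9 percent when $\kappa=1$.

Two other classical obstacles disappear at $\kappa=1$. The first is the need for both kinds of examples. A classical positive-only algorithm for monomials over $n$ variables tolerates a rate of only $O(\epsilon/n)$ [13]. With quantum examples, positive-only algorithms attain the full optimal rate for every class over a finite domain (Theorem 7).

The second is computation. Classically, learning monomials by monomials at rate $\epsilon/r$ is as hard as approximating set cover within a factor $2r$ [13, Theorem 19]. With quantum examples, monomials and the other classes named in the abstract are learned in polynomial time at the exact optimal rate (Theorem 10).

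Both results come from one construction, which we call a *screen*. A screen gives signed weights to the sample so that any set containing only erroneous points has essentially nonpositive weight, while any set of probability at least $\epsilon$ has positive weight. A greedy algorithm may then discard as many suspicious sets as it likes, and its losses do not accumulate.

We close the introduction with earlier work. Cesa-Bianchi et al. [9] showed that randomized hypotheses cannot exceed the rate $2\epsilon/(1+2\epsilon)$. Blanc [5] recently attained that rate for every class of finite VC dimension. Both papers use a single example oracle. Klivans et al. [14] study efficient learning at the information-theoretic limit in a related contamination model. For monomials in the agnostic model, the polynomial-time algorithm of Awasthi, Blum and Sheffet [3] loses a factor of about $n^{1/3}$.

Quantum examples save at most a constant factor in PAC and agnostic sample complexity [2]. They do help against random noise for parities under the uniform distribution [11]. Aliakbarpour et al. [1] study the learning of quantum states when measurement outcomes are corrupted adversarially.

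The closest ideas to ours come from quantum error mitigation, where one works with the top eigenvector of a noisy state [12, 15]. Koczor [15] proved that the infidelity between this eigenvector and the ideal pure state is quadratically small, which already suggests the exponent $1/2$. That estimate leaves a residue of adversarial errors. By itself it gives us only the square root of the classical efficient rate (Theorem 11), and screens are what remove the residue. We also use the swap test [4, 8], density matrix exponentiation [16], and the method of induced distributions [13]. We know of no earlier determination of malicious error rates for quantum examples.

## 2 Definitions for learning from quantum examples

### 2.1 Concepts and examples

**Concepts and errors.** The domain $X$ is finite. We identify a concept with its set of positive examples, and write $\bar A=X\setminus A$. A target $c\in C$ comes with arbitrary distributions $D^+$ on $c$ and $D^-$ on $\bar c$. A hypothesis $h$ has errors $e^+(h)=D^+(\bar h)$ and $e^-(h)=D^-(h)$. It is *$\epsilon$-good* if both are less than $\epsilon$. The errors of a randomized hypothesis are also averaged over its coin flips. A learning algorithm must output a classical description of an $\epsilon$-good hypothesis with probability at least $1-\delta$. Throughout, $0<\epsilon<1$ and $0<\delta<1/2$.

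**Nontrivial classes.** We call $C$ *nontrivial* if it contains $c_1,c_2$ such that $c_1\setminus c_2$, $c_1\cap c_2$ and $\bar c_1\cap\bar c_2$ are all nonempty. This includes every class that is *distinct* in the sense of [13].

**Quantum examples.** A *state* is a positive semidefinite matrix $\rho$ of trace one, indexed by $X$. Measuring a register in state $\rho$ returns $x$ with probability $\rho_{xx}$. A set $A\subseteq X$ also denotes the diagonal projector onto its coordinates. For a distribution $D$, let $\psi_D$ be the unit vector with entries $\sqrt{D(x)}$. An *example of $D$ with coherence $\kappa$* is a register in the state

$$\omega_D=\kappa\,\psi_D\psi_D^*+(1-\kappa)\operatorname{diag}(D).$$

### 2.2 Learning with errors

**Oracles with malicious errors.** As in [13], there is one oracle for $D^+$ and one for $D^-$. Each call independently returns a fresh example with probability $1-\beta$. Otherwise it returns a register in a state of the adversary's choice, which may change from call to call.

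The adversary is computationally unbounded. It knows the target, the distributions, the algorithm and its history, and even which future calls will be errors. It cannot foresee coin flips or measurement outcomes. Until Section 6, the erroneous registers are not entangled with one another.

**Optimal rates.** $E^\kappa_{MAL}(C)$ is the supremum of the rates at which $C$ can be learned with deterministic hypotheses. We write $E^\kappa_{MAL,+}(C)$ when only the positive oracle may be used, and $E^{\kappa,rand}_{MAL}(C)$ when hypotheses may be randomized.

An algorithm *attains* the rate $\beta^*$ if, given $0<\Delta\le\beta^*$, it learns at every rate up to $\beta^*-\Delta$. Polynomial time means quantum time polynomial in $\log|X|$, $1/\epsilon$, $1/\delta$ and $1/\Delta$. "With high probability" means that the failure probability is a small constant multiple of $\delta$.

### 2.3 Some tools

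**Fact VC** [6, 22]. For a family of VC dimension $d$, a sample of size polynomial in $d$, $1/\gamma$ and $\ln(1/\delta)$ estimates the probabilities of all its members within $\gamma$, with high probability. Intersections of at most $r$ members or their complements form a family of VC dimension $O((d+1)r\log(r+1))$.

**The swap test.** Let $S$ exchange two registers. The swap test measures the eigenvalue $s=\pm1$ of $S$. We then measure both registers, obtaining points $x,y$. For $\Pi_\pm=(I\pm S)/2$ and any joint state $\Omega$, we have $\Pi_+\Omega\Pi_+-\Pi_-\Omega\Pi_-=(S\Omega+\Omega S)/2$. This gives the following.

**Fact SW.** On input $\rho\otimes\sigma$, every real function $F$ satisfies

$$\mathbf E[s\,F(x,y)]=\sum_{x,y}F(x,y)\operatorname{Re}(\rho_{yx}\sigma_{xy}).$$

Shuffling the sample makes the adversary's adaptivity harmless.

**Lemma 1.** *Suppose the oracle for $D$ has error rate at most $\beta-\Delta/2$. From $M=O(m^2/\delta+\Delta^{-2}\ln(1/\delta))$ calls we can obtain $m$ registers whose state is within trace distance $\delta$ of a mixture of states $\rho^{\otimes m}$, where each $\rho$ has the form*

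$$\rho=(1-\beta)\,\omega_D+\beta\sigma\quad\text{for some state }\sigma. \tag{1}$$

**Proof.** Store $M$ examples, and then select $m$ of them in random order. By Hoeffding's inequality, at most $\beta M$ are erroneous, except with probability $\delta/2$.

Condition on such a pattern of errors and on the adversary's choices. The stored state is a product $\rho_1\otimes\cdots\otimes\rho_M$, and the average $\rho$ of its factors has the form (1). Now $\rho^{\otimes m}$ is the mean of $\rho_{i_1}\otimes\cdots\otimes\rho_{i_m}$ over independent uniform indices. The selected state is the same mean conditioned on the indices being distinct. The two are within trace distance $m^2/(2M)\le\delta/2$. □

To attain a rate $\beta^*=b^*/(1+b^*)$ with $b^*<1$, we put $\beta=\beta^*-\Delta/2$. We may then assume that each oracle supplies independent copies of a fixed unknown state (1). With $b=\beta/(1-\beta)$, we have

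$$b\le b^*-\Delta/2,\qquad 1-2\beta\ge\Delta. \tag{2}$$

## 3 The exact limit on learning with errors

We first carry the method of induced distributions over to states. Note that $T_\kappa(e)^2=\kappa^2e+(1-\kappa^2)e^2$ is strictly increasing in $e$.

**Theorem 2.** *Let $C$ be nontrivial and $T=T_\kappa(\epsilon)$. No algorithm with deterministic hypotheses learns $C$ at a rate $\beta\ge T/(1+T)$. For $\epsilon<1/2$, the same holds for randomized hypotheses with $T=T_\kappa(2\epsilon)$.*

**Proof.** Choose $u\in c_1\setminus c_2$, $v\in c_1\cap c_2$ and $v'\notin c_1\cup c_2$, and define target distributions as follows.

- For $c_1$, let $D_1^+(u)=\epsilon$, $D_1^+(v)=1-\epsilon$ and $D_1^-(v')=1$.
- For $c_2$, let $D_2^+(v)=1$, $D_2^-(u)=\epsilon$ and $D_2^-(v')=1-\epsilon$.

Whichever label it gives to $u$, a hypothesis fails to be $\epsilon$-good for one of the two targets.

In the coordinates $(v,u)$,

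$$\omega_{D_1^+}-\omega_{D_2^+}=\begin{pmatrix}-\epsilon&\kappa\sqrt{\epsilon(1-\epsilon)}\\ \kappa\sqrt{\epsilon(1-\epsilon)}&\epsilon\end{pmatrix}.$$

The eigenvalues are $\pm T$, so this matrix is $T(\sigma_2-\sigma_1)$ for two states $\sigma_1,\sigma_2$. Let the adversary return $\sigma_i$ when the target is $c_i$. At $\beta=T/(1+T)$ we have $(1-\beta)T=\beta$, and hence

$$(1-\beta)\omega_{D_1^+}+\beta\sigma_1=(1-\beta)\omega_{D_2^+}+\beta\sigma_2.$$

The same construction in the coordinates $(v',u)$ makes the two negative oracles identical. The algorithm's output therefore has the same distribution for both targets, and it fails on one of them with probability at least $1/2$. An adversary with a larger rate imitates this one by sometimes returning correct examples.

For randomized hypotheses, give $u$ the mass $2\epsilon$. If $h$ accepts $u$ with probability $q$, its errors for the two targets are at least $2\epsilon(1-q)$ and $2\epsilon q$. One of these is at least $\epsilon$. □

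The matching algorithm needs no quantum operation beyond swap tests and measurements.

**Theorem 3.** *For every nontrivial class $C$ and every $\kappa\in[0,1]$,*

$$E^\kappa_{MAL}(C)=\frac{T_\kappa(\epsilon)}{1+T_\kappa(\epsilon)}.$$

*The rate is attained with hypotheses from $C$, using a number of examples polynomial in $\mathrm{VCD}(C)$, $1/\Delta$ and $1/\delta$.*

**Proof.** By Theorem 2 it suffices to give the algorithm. We use (1) and (2) with $b^*=T_\kappa(\epsilon)$. For a set $A$, define a linear map into Euclidean space, and a point of that space, by

$$\Phi_A(\sigma)=\big(\operatorname{tr}A\sigma,\ (\sigma_{xy})_{x\in A,\,y\notin A}\big),\qquad z=(1/2,0,\dots,0).$$

Every state satisfies $|\sigma_{xy}|^2\le\sigma_{xx}\sigma_{yy}$. So, with $a=\operatorname{tr}A\sigma$,

$$\|\Phi_A(\sigma)-z\|^2\le(a-1/2)^2+a(1-a)=1/4.$$

For a correct example, direct calculation gives $\|\Phi_A(\omega_D)\|=T_\kappa(D(A))$. By (1),

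$$\Phi_A(\rho)-\beta z=(1-\beta)\Phi_A(\omega_D)+\beta(\Phi_A(\sigma)-z).$$

Let $Q(A)=\|\Phi_A(\rho)-\beta z\|$. The triangle inequality gives

$$\big|Q(A)-(1-\beta)\,T_\kappa(D(A))\big|\le\beta/2. \tag{3}$$

Next we estimate $Q$. We have

$$Q(A)^2=(\operatorname{tr}A\rho-\beta/2)^2+\sum_{x\in A,\,y\notin A}|\rho_{xy}|^2.$$

The trace is the probability that a measured example lies in $A$. By Fact SW, the sum equals

$$\Pr[s=1,\ x\in A,\ y\notin A]-\Pr[s=-1,\ x\in A,\ y\notin A]$$

for a swap test on two copies of $\rho$. Neither experiment depends on $A$. By Fact VC, polynomially many repetitions estimate $Q(A)^2$ within $\gamma^2$ for all concepts and their complements at once, with high probability. Taking square roots of positive parts gives estimates $\hat Q(A)$ within $\gamma$ of $Q(A)$. We take $\gamma=\Delta/10$.

Do this for both oracles, and output an $h\in C$ minimizing $\max\{\hat Q^+(\bar h),\hat Q^-(h)\}$. By (3), both true values for the target are at most $\beta/2$. Both true values for $h$ are therefore at most $\beta/2+2\gamma$. Applying (3) again, and then (2),

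$$T_\kappa(e^\pm(h))\le\frac{\beta+2\gamma}{1-\beta}\le b+4\gamma<T_\kappa(\epsilon).$$

Thus $h$ is $\epsilon$-good. □

The optimal rate is thus $\Theta(\epsilon+\kappa\sqrt\epsilon)$. Coherence changes its order of magnitude as soon as $\kappa$ is large compared with $\sqrt\epsilon$.

## 4 Screening out the errors

In this section and the next, $\kappa=1$. The statistic $Q$ is not additive over disjoint sets, which makes it ill-suited to greedy algorithms. We now construct an additive statistic that is equally sharp.

Write $p=1-\beta>1/2$ and $\psi=\psi_D$, so that $\rho=p\psi\psi^*+\beta\sigma$. Let $\lambda\ge p$ be the largest eigenvalue of $\rho$, and $\phi$ a corresponding unit eigenvector. The matrix $R=\rho-\lambda\phi\phi^*$ is positive semidefinite, with trace $1-\lambda\le\beta$. Define

$$\mu=\frac{\lambda-p}{2\lambda-1},\qquad W=\frac{\lambda\phi\phi^*-\mu\rho}{p},\qquad W(A)=\operatorname{tr}AW.$$

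The signed measure $W(\cdot)$ depends only on $\rho$ and $\beta$.

**Lemma 4.** *For every set $A$ we have $W(A)\le\sqrt{D(A)}$. Moreover $W(X)\ge\sqrt{1-b^2}$. Consequently, if $W(A)\le\gamma$ with $\gamma\ge0$, then $D(A)\le b^2+2\gamma$.*

**Proof.** Choose the phase of $\phi$ so that $\psi=\alpha\phi+\xi$ with $\alpha\ge0$ and $\xi\perp\phi$. Inverses below are taken on ranges.

Since $\rho\succeq p\psi\psi^*$, the vector $\psi$ lies in the range of $\rho$, and so $\xi$ lies in the range of $R$. Evaluating this matrix inequality at $\rho^{-1}\psi$ gives $\psi^*\rho^{-1}\psi\le1/p$.

Put $q=\xi^*R^{-1}\xi$. By Cauchy–Schwarz, $\xi\xi^*\preceq qR$, and taking traces gives $\|\xi\|^2\le q(1-\lambda)$. Hence

$$p\Big(\frac{\alpha^2}{\lambda}+q\Big)\le1=\alpha^2+\|\xi\|^2\le\alpha^2+q(1-\lambda).$$

Rearranging yields $q\le\alpha^2\theta$, where $\theta=\dfrac{\lambda-p}{\lambda(\lambda-\beta)}$. Therefore

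$$\xi\xi^*\preceq\alpha^2\theta R. \tag{4}$$

Let $a=\lambda(1-\mu)/p>0$. Since $\mu/(1-\mu)=(\lambda-p)/(\lambda-\beta)$, we have

$$W=a(\phi\phi^*-\theta R),\qquad a\big(1+\theta(1-\lambda)\big)=\frac{\lambda-\mu(2\lambda-1)}{p}=1.$$

The trace of (4) gives $1\le\alpha^2(1+\theta(1-\lambda))$, that is, $a\le\alpha^2$. By (4) again, $W\preceq(a/\alpha^2)(\alpha^2\phi\phi^*-\xi\xi^*)$. As $\alpha\phi-\xi$ is a unit vector,

$$W(A)\le\frac{a}{\alpha^2}\big(\alpha^2\|A\phi\|^2-\|A\xi\|^2\big)=\frac{a}{\alpha^2}\operatorname{Re}\langle\alpha\phi-\xi,\,A\psi\rangle\le\|A\psi\|=\sqrt{D(A)}.$$

For the second claim, put $g=2\lambda-1$. Then

$$W(X)=\frac{\lambda-\mu}{p}=\frac1{2p}\Big(g+\frac{1-2\beta}{g}\Big)\ge\frac{\sqrt{1-2\beta}}{p}=\sqrt{1-b^2}.$$

Finally, if $W(A)\le\gamma$, then $\sqrt{1-D(A)}\ge W(\bar A)\ge\sqrt{1-b^2}-\gamma$. Both square roots are at most one, so $D(A)-b^2\le2\gamma$. □

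To estimate $W$, we mark each example according to whether it came from the top eigenvector. A *flagged example* is a pair $(f,x)\in\{0,1\}\times X$ with

$$\Pr[1,x]=\lambda|\phi_x|^2,\qquad \Pr[0,x]=R_{xx}.$$

The next lemma is an instance of quantum principal component analysis [16]. We include its proof for completeness.

**Lemma 5.** *A flagged example can be sampled within total variation distance $\gamma$ from a number of copies of $\rho$ polynomial in $1/\gamma$ and $1/(1-2\beta)$. The time is polynomial in these quantities and $\log|X|$.*

**Proof.** Suppose first that we can apply $e^{i\pi\rho}$ controlled on a qubit. On an eigenvector of $\rho$ with eigenvalue $\nu$, the Hadamard test for this unitary leaves the state unchanged and outputs 1 with probability $\sin^2(\pi\nu/2)$. This is at most $\beta$ when $\nu\le\beta$, and at least $1-\beta$ when $\nu\ge1-\beta$.

Regard one copy of $\rho$ as a random eigenvector. Run $k=O(\ln(2/\gamma)/(1-2\beta)^2)$ tests on it, let $f$ be the majority outcome, and measure the register to get $x$. By Hoeffding's inequality, $(f,x)$ is within distance $\gamma/2$ of a flagged example.

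To implement the unitary, let $P_1$ project the control qubit onto the value 1. Adjoin a fresh copy of $\rho$, apply $\exp(i\tau P_1\otimes S)$, and discard the copy. For any state $\Omega$ of the other registers, the partial trace of $[P_1\otimes S,\ \Omega\otimes\rho]$ over the copy is $[P_1\otimes\rho,\ \Omega]$. So this step agrees with $\exp(i\tau P_1\otimes\rho)$ up to $O(\tau^2)$ in trace norm.

Thus $J$ steps with $\tau=\pi/J$ implement one controlled unitary with error $O(1/J)$, and $J=O(k/\gamma)$ suffices for all $k$ tests. Each step computes the eigenvalue of $S$ with controlled swaps, applies a controlled phase, and uncomputes. □

Let $\mathcal F$ be a family of sets and $r\ge1$. Consider a finite list of points with real weights, possibly negative, and let $w(A)$ be the total weight of the points in $A$. The list is an *$(r,\epsilon)$-screen for $D$ on $\mathcal F$* if every $A\in\mathcal F$ satisfies:

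- **(S1)** If $D(A)=0$, then $w(A)\le1$.
- **(S2)** If $w(A)\le r$, then $D(A)<\epsilon$.

**Lemma 6.** *At any error rate up to $\sqrt\epsilon/(1+\sqrt\epsilon)-\Delta$, an $(r,\epsilon)$-screen can be constructed with high probability. The number of examples is polynomial in $\mathrm{VCD}(\mathcal F)$, $r$, $1/\Delta$ and $1/\delta$. The time is polynomial in these quantities and $\log|X|$.*

**Proof.** By (2), $b^2+\Delta^2/4\le\epsilon$. Let $\gamma=\Delta^2/(10(r+1))$. Flagged examples satisfy

$$\lambda=\mathbf E[f],\qquad W(A)=\mathbf E[(f-\mu)\mathbf 1_A(x)]/p.$$

Draw $m$ flagged examples, making the total simulation error of Lemma 5 small compared with $\delta$. Estimate $\lambda$ by the mean flag, clipped to $[p,1]$, and compute the corresponding $\hat\mu$. On $[p,1]$, the map $\lambda\mapsto\mu$ takes values in $[0,\beta]$ and has Lipschitz constant $1/(1-2\beta)\le1/\Delta$.

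Give $x_i$ the weight $(f_i-\hat\mu)/(pm\gamma)$. By Fact VC, a polynomial $m$ ensures with high probability that $|\gamma w(A)-W(A)|\le\gamma$ for all $A\in\mathcal F$.

If $D(A)=0$, then $W(A)\le0$ by Lemma 4, which gives (S1). If $w(A)\le r$, then $W(A)\le(r+1)\gamma$. Lemma 4 then gives $D(A)\le b^2+\Delta^2/5<\epsilon$, which is (S2). □

Our first application shows that negative examples are not needed to reach the optimal rate.

**Theorem 7.** *For every nontrivial class $C$,*

$$E^1_{MAL,+}(C)=\frac{\sqrt\epsilon}{1+\sqrt\epsilon}.$$

*The rate is attained with a number of examples polynomial in $t$, $1/\Delta$ and $1/\delta$. Here $t$ is the VC dimension of the family $C^\cap$ of all intersections of concepts, including the empty intersection $X$.*

**Proof.** The upper bound is Theorem 2. For the algorithm, construct a $(t,\epsilon)$-screen for $D^+$ on $\{g\setminus g':g,g'\in C^\cap\}$. Call $c'\in C$ *plausible* if $w(g\setminus c')\le1$ for all $g\in C^\cap$. Output the intersection $h$ of all plausible concepts.

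The target is plausible by (S1), so $e^-(h)=0$.

Write $h=c_1\cap\cdots\cap c_j$ with plausible $c_i$ and with $j$ minimal. For each $i$, some point lies outside $c_i$ and inside all the others. These $j$ points are shattered by $C^\cap$, so $j\le t$. The sets $(c_1\cap\cdots\cap c_{i-1})\setminus c_i$ partition $\bar h$, and each has weight at most one. Hence $w(\bar h)\le t$, and (S2) gives $e^+(h)<\epsilon$. □

The classical situation is very different. Call $C$ *positive $t$-splittable* [13] if there are concepts $c_1,\dots,c_t$ with a common point $v$, and points $u_1,\dots,u_t$ such that $u_i\in c_j$ exactly when $i\ne j$. Kearns and Li bound the positive-only rate of such a class by $\epsilon/(t-1)$ when $\delta<1/t$, and ask whether the restriction on $\delta$ is needed. A small change to their construction extends the bound, up to a constant factor, to every fixed $\delta<1/2$.

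**Proposition 8.** *Let $C$ be positive $t$-splittable with $t\ge2$. Let $K=(1-\delta)/(1-2\delta)$, and suppose $K\epsilon\le1$. Then $E^0_{MAL,+}(C)\le K\epsilon/(t-1)$.*

**Proof.** Put $a=K\epsilon/(t-1)$. For target $c_j$, let $D^+$ give mass $a$ to each $u_i$ with $i\ne j$ and the rest to $v$. Let $D^-(u_j)=1$. At rate $a/(1+a)$, an adversary that always returns $u_j$ makes the positive oracle the same for every $j$. A successful algorithm must therefore have $\Pr[u_i\in h]\le\delta$ for every $i$.

For target $c_1$, an $\epsilon$-good $h$ omits fewer than $(t-1)/K$ of the points $u_2,\dots,u_t$. So the expected number of these points in $h$ exceeds $(1-\delta)(1-1/K)(t-1)=\delta(t-1)$, a contradiction. □

Screens also determine the rate for randomized hypotheses. The algorithm below flips a coin only where plausible concepts disagree, in the spirit of reliable learning [20].

**Theorem 9.** *For every nontrivial class $C$ and every $\epsilon<1/2$,*

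$$E^{1,rand}_{MAL}(C)=\frac{\sqrt{2\epsilon}}{1+\sqrt{2\epsilon}}.$$

*The rate is attained with a number of examples polynomial in $\mathrm{VCD}(C)$, $1/\Delta$ and $1/\delta$.*

**Proof.** The upper bound is Theorem 2. Define $\epsilon'$ by $\sqrt{\epsilon'}=\sqrt{2\epsilon}-\Delta/2$. Then $\epsilon'\le2\epsilon-\Delta^2/4$, and the error rate is at most $\sqrt{\epsilon'}/(1+\sqrt{\epsilon'})-\Delta/2$.

Put $\gamma=\Delta^2/40$ and $r=\lceil2/\gamma\rceil+1$. Let $\mathcal G$ consist of the intersections of at most $r$ concepts or complements of concepts. Let $\mathcal F$ consist of the sets $\bar g$, $g\cap c'$ and $g\setminus c'$, for $g\in\mathcal G$ and $c'\in C$. Construct $(r,\epsilon')$-screens $w^\pm$ for $D^\pm$ on $\mathcal F$.

Also measure $m$ further examples from each oracle. For a suitable polynomial $m$, with high probability at least $m/3$ from each oracle are correct. Fact VC then shows that every $A\in\mathcal F$ containing at most $\gamma m$ of these $2m$ points has $D^\pm(A)\le4\gamma$.

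Call $c'$ plausible if $w^+(g\setminus c')\le1$ and $w^-(g\cap c')\le1$ for all $g\in\mathcal G$. The target $c$ is plausible by (S1). We build a list $c_1,c_2,\dots$ of plausible concepts, starting with any one, and write $P=\bigcap c_i$ and $N=\bigcap\bar c_i$. While some plausible $c'$ has more than $\gamma m$ of the measured points in $(P\setminus c')\cup(N\cap c')$, append it to the list. Each step removes those points from $P\cup N$, so the final list has at most $r$ members.

Let $h$ accept on $P$, reject on $N$, and flip a fair coin elsewhere. As in Theorem 7, $w^+(\bar P)\le r$, so $D^+(\bar P)<\epsilon'$. The stopping rule, applied to $c$, gives $D^+(N)=D^+(N\cap c)\le4\gamma$. Thus

$$e^+(h)=\tfrac12\big(D^+(\bar P)+D^+(N)\big)<\epsilon-\Delta^2/8+2\gamma<\epsilon.$$

The argument for $e^-(h)$ is symmetric. □

## 5 Efficient learning at the optimal rate

Now let $X=\{0,1\}^n$ and fix $k$. Given screens, the usual elimination algorithm and Rivest's algorithm for decision lists [19] need only one change. Wherever they test that a set contains no example, we test that its weight is at most one.

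**Theorem 10.** *For monomials, $k$CNF, $k$DNF, symmetric functions and $k$-decision lists, the optimal rate $\sqrt\epsilon/(1+\sqrt\epsilon)$ is attained in polynomial time, with hypotheses from the target class. Positive examples suffice for monomials, $k$CNF and symmetric functions. Negative examples suffice for $k$DNF.*

**Proof.** Consider first monomials, $k$CNF and symmetric functions. In each case there are polynomially many sets $B_1,\dots,B_r$ such that the concepts are exactly the complements of unions of these sets. They are, respectively, the sets falsifying a literal, the sets falsifying a clause, and the Hamming levels.

Let $\mathcal F$ contain all such unions $A$ and all differences $B_i\setminus A$. Since $|\mathcal F|\le(r+1)2^r$, Lemma 6 gives an $(r,\epsilon)$-screen $w$ for $D^+$ on $\mathcal F$ in polynomial time. The algorithm is as follows.

**Step 1.** Set $A=\emptyset$.

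**Step 2.** For $i=1,\dots,r$: if $w(B_i\setminus A)\le1$, replace $A$ by $A\cup B_i$.

**Step 3.** Output $h=\bar A$.

By (S1), every $B_i$ disjoint from the target is added, so $e^-(h)=0$. Each addition raises $w(A)$ by at most one, so $e^+(h)<\epsilon$ by (S2). The result for $k$DNF follows by complementation.

For decision lists, let $r$ be the number of monomials with at most $k$ literals, including the empty monomial, which is always true. Let $\mathcal F$ be the class of $k$-decision lists. It is closed under complements and has $2^{O(r\log r)}$ members. Construct $(r,\epsilon)$-screens $w^\pm$ for $D^\pm$ on $\mathcal F$.

We build $h$ one rule at a time. Let $U$ be the set of points satisfying none of the monomials used so far. For an unused monomial $Z$, the set $U\cap Z$ belongs to $\mathcal F$. Call the rule $(Z,1)$ *admissible* if $w^-(U\cap Z)\le1$, and call $(Z,0)$ admissible if $w^+(U\cap Z)\le1$. Append admissible rules until the empty monomial has been used.

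An admissible rule always exists. Extend the target list by a final rule that assigns 0 to the empty monomial, and take its first rule $(Z,y)$ whose monomial is unused. The target has the value $y$ throughout $U\cap Z$, so this rule is admissible by (S1).

The algorithm appends at most $r$ rules, and their sets $U\cap Z$ partition $X$. Hence $w^-(h)\le r$ and $w^+(\bar h)\le r$. By (S2), $h$ is $\epsilon$-good. □

Theorem 10 does not yield an approximation algorithm for set cover. The reduction of [13] manufactures corrupted classical examples without knowing the optimal cover, and it supplies no way to manufacture corrupted coherent ones.

For an arbitrary class we have a weaker result: any classical rate can be replaced by its square root.

**Theorem 11.** *Suppose a classical polynomial-time algorithm learns $C$ to accuracy $\epsilon/4$ at malicious error rate $\eta\le\epsilon/4$. Then $C$ can be learned to accuracy $\epsilon$ from quantum examples at rate $\sqrt\eta/4$, in time polynomial in the usual parameters and $1/\eta$.*

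**Proof.** Apply Lemma 1 with $\beta=\Delta=\sqrt\eta/2\le1/4$. The trace of (4) gives a form of Koczor's estimate [15]:

$$\|\xi\|^2\le\frac{(\lambda-p)(1-\lambda)}{\lambda(\lambda-\beta)}\le\frac{\beta^2/4}{3/8}\le\frac\eta4.$$

Keep the flagged examples with $f=1$, which occur with probability at least $3/4$. Their distribution $|\phi_x|^2$ has mass at most $1-\alpha^2=\|\xi\|^2$ outside the support of $D$. Let $D'$ be this distribution conditioned on that support. The retained points are then classical examples of $D'$ with malicious error rate at most $\eta$.

Do this for both oracles and run the classical algorithm. On either side, its error set $A$ has $D'(A)<\epsilon/4$ with high probability. Therefore

$$\sqrt{D(A)}\le\|A\phi\|+\|\xi\|\le\sqrt{\epsilon/4+\epsilon/16}+\sqrt\epsilon/4<\sqrt\epsilon.\qquad\square$$

Suppose $C$ has an error-free polynomial-time algorithm that uses $s_A$ examples at accuracy $\epsilon/32$ and confidence $1/2$. Combining Theorem 11 with [13, Theorem 12] gives the polynomial-time rate $\Omega\big(\sqrt{\min\{\epsilon,(\ln s_A)/s_A\}}\big)$.

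## 6 Learning with entangled errors

We now let the adversary entangle the erroneous registers. If $L$ out of $M$ stored examples are errors, their joint state is, up to order, $\omega_D^{\otimes(M-L)}\otimes\Sigma$ for an arbitrary state $\Sigma$.

The optimal rates in Theorems 3, 7 and 9 do not change. By the quantum de Finetti theorem [10], the marginal on $m$ registers of a permutation-invariant state of $L$ registers is within trace distance $O(|X|^2m/L)$ of a mixture of states $\sigma^{\otimes m}$. In the proof of Lemma 1, count correct registers as erroneous until $L=\lfloor\beta M\rfloor$. The pattern of errors among the selected registers is then within distance $O(m^2/M)$ of independent trials with probability $\beta$. The selected erroneous registers form a marginal of the symmetrization of $\Sigma$. So Lemma 1 remains true for a sufficiently large $M$.

This $M$ depends polynomially on $|X|$, which is too costly for efficient learning. The next theorem restores polynomial time at the price of a constant factor. It also covers partial coherence and uses only swap tests.

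**Theorem 12.** *Let $0<\kappa\le1$. The classes of Theorem 10 can be learned with entangled errors at every rate up to*

$$\tfrac1{40}\,\kappa\min\{\kappa,\sqrt\epsilon\},$$

*in time polynomial in $n$, $1/\epsilon$, $1/\kappa$ and $\ln(1/\delta)$. The hypotheses and the oracles used are as in Theorem 10.*

**Proof.** It suffices to construct an $(r,\epsilon)$-screen on a family $\mathcal F$ in time polynomial in $r$, $\ln|\mathcal F|$ and the stated parameters. Put

$$\ell=\frac{\kappa\min\{\kappa,\sqrt\epsilon\}}{20},\qquad\gamma=\frac{\kappa^2\epsilon}{8r}.$$

Draw an even number $M=\Theta(\gamma^{-2}\ln(|\mathcal F|/\delta))$ of examples. With high probability $L\le\ell M$, and we condition on such a pattern of errors. Pair the registers at random, apply the swap test to each pair, and measure. Let $x_i$ be the point from register $i$, and $s_i$ the sign of its pair. Define

$$V(A)=\frac1M\sum_i(s_i-\ell)\,\mathbf 1_A(x_i).$$

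We show that $w=V/(2\gamma)$ is a screen.

Fix $A$, and let $e=D(A)$. Let $\zeta$ be the Frobenius norm of $A\omega_D$. If $e=0$ then $\zeta=0$. In general $\zeta^2\ge\kappa^2e$, because $(\omega_D)_{xy}\ge\kappa\sqrt{D(x)D(y)}$.

Let $aM$ be the number of indices with $x_i\in A$. Let $a'M$ be the number of these that lie in pairs of two erroneous registers. Let $GM$ be the sum of $s_i\mathbf 1_A(x_i)$ over the indices in all other pairs. Then

$$|V(A)-G+\ell a|\le a'. \tag{5}$$

*The counts.* The observable $A\otimes I+I\otimes A$ commutes with $S$. So $(a,a')$ has the same distribution as if the swap tests were omitted. In that case we may measure all the points before choosing the pairing.

The correct points are independent draws from $D$, so Hoeffding's inequality bounds $a$. Given the points, an erroneous index has an erroneous partner with probability at most $\ell$, so $a'$ has mean at most $\ell\min\{a,\ell\}$. A transposition in the permutation that defines the pairing changes $a'$ by at most $4/M$. By Maurey's inequality [17, 18], such a function of a random permutation exceeds its mean by $\gamma$ with probability $\exp(-\Omega(\gamma^2M))$. Except with probability of that order,

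$$a\le e+\ell+\gamma,\qquad a'\le\ell\min\{a,\ell\}+\gamma. \tag{6}$$

*The signs.* Fix the pairing and process the pairs in order. Given the earlier outcomes, a pair containing a correct register is in a state $\omega_D\otimes\sigma$. By Fact SW, its contribution to $GM$ has conditional mean $2\operatorname{Re}\operatorname{tr}(A\omega_D\sigma)$. This mean is $2\zeta^2$ when both registers are correct, and its absolute value is always at most $2\zeta$.

At least $M/2-L$ pairs have two correct registers, and at most $L$ have exactly one. Each contribution is at most 2 in absolute value. By Azuma's inequality, except with probability $\exp(-\Omega(\gamma^2M))$,

$$G\ge(1-2\ell)\zeta^2-2\ell\zeta-\gamma,\qquad\text{and}\qquad G\le\gamma\ \text{ if }e=0. \tag{7}$$

By a union bound, (6) and (7) hold for all $A\in\mathcal F$ with high probability.

If $e=0$, then (5)–(7) give $V(A)\le\gamma+a'-\ell a\le2\gamma$. This is (S1).

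If $e\ge\epsilon$, then $\ell\le1/20$, $\ell\le\zeta/20$ and $\ell e\le\zeta^2/20$. Now (5)–(7) give

$$V(A)\ge(1-2\ell)\zeta^2-2\ell\zeta-2\ell^2-\ell e-3\gamma\ge0.7\,\kappa^2\epsilon-3\gamma>2r\gamma.$$

This is the contrapositive of (S2). □

For $\kappa\ge\sqrt\epsilon$ we have $T_\kappa(\epsilon)\le\kappa\sqrt{2\epsilon}$. By Theorem 2, the rate in Theorem 12 is then within a constant factor of optimal.

We have not shown that the exact rate can be attained in polynomial time under entangled errors, or for $0<\kappa<1$. The exact positive-only and randomized rates for $0<\kappa<1$ also remain open. Figure 1 compares the two endpoints.

| | Classical examples | Quantum examples ($\kappa=1$) |
|---|---|---|
| Optimal rate | $\epsilon/(1+\epsilon)$ [13] | $\sqrt\epsilon/(1+\sqrt\epsilon)$ |
| Randomized hypotheses | $2\epsilon/(1+2\epsilon)$, single oracle [5, 9] | $\sqrt{2\epsilon}/(1+\sqrt{2\epsilon})$ |
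| Positive examples only | $O(\epsilon/t)$ if positive $t$-splittable [13] | $\sqrt\epsilon/(1+\sqrt\epsilon)$ |
| Monomials by monomials, polynomial time | rate $\epsilon/r$ gives a $2r$-approximation for set cover [13] | $\sqrt\epsilon/(1+\sqrt\epsilon)$ |
| $k$CNF, positive examples only, polynomial time | $\Theta(\epsilon/n^k)$ [13, 21] | $\sqrt\epsilon/(1+\sqrt\epsilon)$ |

*Figure 1: Malicious error rates. Every entry in the last column is exactly optimal.*
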